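# On Totally Unbiased Stochastic Fixed-Point Rounding and the Gradient Descent Method under the Polyak–Łojasiewicz Inequality

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stochastic rounding is unbiased for one operation, but a nonlinear computation on a fixed-point grid of spacing $u$ has, in general, a bias of order $u^2$. No rounding to real numbers avoids this. We show that the obstruction disappears when fixed-point numbers are given an imaginary part. From a lemniscatic elliptic function we build an explicit rounding to the complex grid whose error $\sigma$ satisfies $\mathrm E[\sigma^p]=0$ for every $p\ge1$. Every program of additions and multiplications is then exactly unbiased, at every precision. The error has variance below $1.4\,u^2$ and exceeds $ru$ with probability $O(e^{-\pi r})$, and we prove that the constant $\pi$ is optimal. For gradient descent on analytic problems satisfying the Polyak–Łojasiewicz inequality, the systematic error drops from order $u^2$ to $e^{-c/u}$. If the minimizer is isolated, averaging the iterates of a single run attains this accuracy.

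## 1 Introduction

Short fixed-point formats make it possible to train models on small devices, and stochastic rounding (SR) keeps the gradient descent method (GD) from stagnating in such formats. SR returns one of the two adjacent multiples of the rounding precision $u$, with probabilities chosen so that the error $\sigma$ has mean zero. This property does not survive composition: squaring a rounded number already gives $\mathrm E[(x+\sigma)^2]=x^2+\mathrm E[\sigma^2]$. Xia, Massei, and Hochstenbach [1, Sec. 2.3] bound the bias of a finite sequence of elementary operations by $O(u^2)$. Their expected convergence rates for GD under the Polyak–Łojasiewicz inequality (PL) accordingly hold up to terms of second order in $u$.

We ask whether a different rounding scheme can remove this bias. The question matters because averaging reduces the variance of a computation but leaves its bias unchanged. On the real line the answer is negative, since every scheme has $\mathrm E[\sigma^2]\ge u^2/4$ midway between two grid points. For a complex error, $\mathrm E[\sigma^2]$ can vanish. It is less clear that all powers of $\sigma$ can have mean zero at once while the outcome lies on a lattice and the error stays of order $u$. We show that they can, and we determine how fast the tail of such an error can decay.

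**Previous work.** Under SR, inner products and triangular solves are unbiased [2]. So are sum-product algorithms in which two factors never share a rounding error [3]. Exactness in expectation for inference with large networks is studied in [4], and [5] is a recent survey. For general programs, we know of no bound better than the $O(u^2)$ of [1].

The individual iterates of GD with SR can keep an objective error of order $u^2$ for a very long time, even on quadratics [6]. Yang et al. [7] show that the averaged iterates converge to the minimizer of a quadratic. For other strongly convex functions, their bound has a floor that is polynomial in $u$. The method of [8] avoids such a floor by moving and refining the grid, using gradients computed in high precision. Here the grid is fixed and every operation is rounded to it.

Several older ideas are related to our construction. Dither can make low-order moments of a quantization error independent of the input [9]. Stefanski [10] cancels the effect of Gaussian noise on an entire function by adding imaginary Gaussian noise. Characteristic functions with $\varphi(\theta)\varphi(i\theta)=1$, of which we use a lattice example, are the self-reciprocal solutions of van Dantzig's problem [11]. Exponential type $\pi$ is the classical limit in uniqueness theorems for harmonic functions on lattice points [12].

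**Contributions of the paper.** We introduce *lemniscate rounding* (LR), which is unbiased for all polynomials simultaneously, and we prove that its tail exponent is optimal. For programs that also contain divisions or other analytic operations, we obtain an exponentially small bias with a sharp exponent. We then carry these results over to GD under the PL inequality.

**Notations.** The rounding precision is $u=2^{-\mathrm{QF}}$, where $\mathrm{QF}\ge0$ is the number of fractional bits. The real and complex fixed-point numbers are $\mathbb F=u\mathbb Z$ and $\mathbb G=\mathbb F+i\mathbb F$. As in [1], we assume that there is no overflow. We write $\|\cdot\|$, $\|\cdot\|_1$, and $\|\cdot\|_\infty$ for the Euclidean, sum, and maximum norms. The letters $C$ and $c$ denote positive constants that may change from line to line and never depend on $u$ or on the iteration number $k$.

### 1.1 Problem setting

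A rounding scheme on $\mathbb G$ assigns to each $z\in\mathbb C$, measurably, a random element $\mathrm{fi}(z)\in\mathbb G$. Each call uses fresh randomness.

**Definition 1 (totally unbiased).** A scheme is *totally unbiased* if, for every $z\in\mathbb C$, the error $\sigma=\mathrm{fi}(z)-z$ has finite moments and $\mathrm E[\sigma^p]=0$ for all integers $p\ge1$. Equivalently, $\mathrm E[P(\mathrm{fi}(z))]=P(z)$ for every complex polynomial $P$.

We apply such schemes to the minimization of a function $f$ on an open convex set $\Omega\subseteq\mathbb R^n$. With $f^*=\inf_\Omega f$ and $0<\mu\le L$, we suppose that
$$\|\nabla f(\mathbf x)-\nabla f(\mathbf y)\|\le L\|\mathbf x-\mathbf y\|,\qquad 2\mu\,(f(\mathbf x)-f^*)\le\|\nabla f(\mathbf x)\|^2\qquad(\mathbf x,\mathbf y\in\Omega).\tag{1}$$
In exact arithmetic, GD with stepsize $0<t\le1/L$ is
$$\mathbf x^{(k+1)}=T(\mathbf x^{(k)}),\qquad T(\mathbf x):=\mathbf x-t\,\nabla f(\mathbf x).$$
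While the iterates lie in $\Omega$, each step lowers $f$ by at least $\frac t2\|\nabla f(\mathbf x^{(k)})\|^2$. This gives the standard rate.

**Theorem 1** ([13, Thm. 1]). *If (1) holds and the iterates lie in $\Omega$, then*
$$f(\mathbf x^{(k)})-f^*\le(1-t\mu)^k\,(f(\mathbf x^{(0)})-f^*).$$

The same decrease shows that $\|\mathbf x^{(k+1)}-\mathbf x^{(k)}\|^2\le2t\,(f(\mathbf x^{(k)})-f^*)$. Hence the iterates converge to a point $\mathbf x^*$, and
$$\|\mathbf x^{(k)}-\mathbf x^*\|^2\le C\,(1-t\mu)^k.\tag{2}$$

### 1.2 Main theoretical contributions

Our main result is that LR is totally unbiased and satisfies
$$\mathrm E[|\sigma|^2]<1.4\,u^2,\qquad \mathrm P(|\sigma|>ru)\le C\,e^{-\pi r},$$
whereas every totally unbiased scheme has $\mathrm E[e^{\pi|\sigma|/u}]=\infty$ at every point outside $\mathbb G$.

For GD, denote the computed iterates by $\widetilde{\mathbf x}^{(k)}$ and their average by
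$$\overline{\mathbf x}^{(k)}:=\frac1k\sum_{l=k+1}^{2k}\widetilde{\mathbf x}^{(l)}.\tag{3}$$
If the gradient is evaluated by analytic operations and $\mathbf x^*$ is an isolated minimizer, a truncated version of LR gives
$$\mathrm E[\|\overline{\mathbf x}^{(k)}-\mathbf x^*\|^2]\le C\Big((1-t\mu)^k+\frac{u^2}{k}+e^{-c/u}\Big).$$
For unbiased real schemes, the last term cannot in general be smaller than a multiple of $u^4$. Table 1 lists all the results.

**Table 1.** Overview of the results.

| Setting | Result | Rounding | Reference |
|---|---|---|---|
| One rounding | All moments vanish, tail $e^{-\pi r}$ | LR | Theorem 5 |
| One rounding | The exponent $\pi$ is optimal | Any | Theorem 6 |
| Polynomial program | No bias | LR | Proposition 7 |
| Analytic program | Exponentially small bias | LR | Theorem 9 |
| GD, polynomial gradient | Exact mean trajectory | LR | Corollary 11 |
| GD, analytic gradient | Mean accurate to $e^{-c/u}$ | LR | Theorem 12 |
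| GD, isolated minimizer | Average of one run | Truncated LR | Theorem 13 |
| GD, lower bounds | Real and complex grids | Any with small bias | Proposition 14 |

### 1.3 Outline of the paper

Section 2 constructs LR and bounds the bias of a sequence of operations. Section 3 describes GD in complex arithmetic, and Section 4 analyzes it in three cases. Section 5 gives lower bounds for other schemes, and Section 6 concludes. The lemmas are proved in Appendix A.

## 2 Number representation and rounding schemes

A number in $\mathbb G$ is stored as a pair of real fixed-point numbers. Sums and differences are exact, and the result of any other operation is rounded once. We construct the scheme for $u=1$ and then rescale it.

### 2.1 Rounding the center of a cell

Let $A$ and $B$ be independent random half-integers with the common distribution
$$\mathrm P(A=h)=\frac{1}{Z\cosh(\pi h)},\qquad h\in\mathbb Z+\tfrac12,$$
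where $Z=0.8346\ldots$ is the normalizing constant. Set $W:=A+iB$. Adding $W$ to the center of a cell of $\mathbb Z[i]$ produces a point of $\mathbb Z[i]$.

The probabilities of $h=\frac12,\frac32,\frac52$ are $0.4775\ldots$, $0.0215\ldots$, and $0.0009\ldots$, and summing the rapidly convergent series gives $\mathrm E[A^2]=0.3483\ldots$. We only need the consequences
$$\mathrm E[|W|^2]<0.7,\qquad \mathrm P(W=w)>0.22\quad\text{for each of the four points } w=\pm\tfrac12\pm\tfrac i2.\tag{4}$$

**Lemma 2.** *For every integer $p\ge1$, we have $\mathrm E[W^p]=0$.*

Symmetry accounts for all $p$ not divisible by $4$. For the remaining powers, the rare distant outcomes cancel the four nearest ones exactly. For instance, the case $p=4$ says that $\mathrm E[A^4]=3\,\mathrm E[A^2]^2=0.3639\ldots$. The lemma follows from two classical identities for the lemniscatic cosine, after which we name the scheme.

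### 2.2 Lemniscate rounding

Ordinary SR of a binary fraction can be performed one digit at a time, by moving up or down with a fair coin whenever the last digit is $1$. We do the same in the complex base $1-i$ (cf. [14, Sec. 4.1]), with $W$ in place of the coin. Let
$$\omega:=\tfrac12(1+i),\qquad\Lambda_j:=\omega^j\,\mathbb Z[i].$$
These lattices increase with $j$, and $\Lambda_{2j}=2^{-j}\mathbb Z[i]$. The set $\Lambda_{j+1}\setminus\Lambda_j=\omega^j(\omega+\mathbb Z[i])$ consists precisely of the cell centers of $\Lambda_j$.

Let $W_0,W_1,\dots$ be independent copies of $W$. For $z\in\Lambda_J$, set $z_J=z$ and, for $j=J-1,\dots,0$,
$$z_j=z_{j+1}+d_j\,\omega^jW_j,\qquad d_j=\begin{cases}0,&z_{j+1}\in\Lambda_j,\\1,&z_{j+1}\notin\Lambda_j.\end{cases}\tag{5}$$
Then $z_j\in\Lambda_j$, and we define $\mathrm{LR}(z):=z_0$. The outcome does not depend on the choice of $J$. Whatever the input, the modulus of the error is at most
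$$V:=\sum_{j\ge0}2^{-j/2}\,|W_j|.$$

**Lemma 3.** *There is an absolute constant $C_0\ge1$ such that $\mathrm P(V>r)\le C_0e^{-\pi r}$ for all $r$. Consequently,*
$$\Gamma_\alpha:=\mathrm E[e^{\alpha V}]\le\frac{\pi C_0}{\pi-\alpha},\qquad0<\alpha<\pi.$$

Quotients and values of elementary functions need not have finitely many digits. For general $z\in\mathbb C$, let $[z]_J$ be a nearest point of $\Lambda_J$, with ties broken by a fixed rule. We pass to the limit in the manner of coupling from the past [15].

**Lemma 4.** *If the same $W_0,W_1,\dots$ are used for all $J$, then*
$$\mathrm P\big(\mathrm{LR}([z]_J)\ne\mathrm{LR}([z]_{J+1})\big)\le2\cdot0.97^{\,J+1}.$$

By the Borel–Cantelli lemma, the sequence $\mathrm{LR}([z]_J)$ is almost surely eventually constant. We define $\mathrm{LR}(z)$ as its limit. For a general precision, we round $z/u$ and multiply the outcome by $u$. Rounding the product of two numbers in $\mathbb G$ then takes at most $2\,\mathrm{QF}$ steps of (5).

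**Theorem 5.** *LR is totally unbiased and leaves the points of $\mathbb G$ unchanged. For every $z\in\mathbb C$, its error satisfies*
$$|\sigma|\le uV,\qquad\mathrm E[|\sigma|^2]<1.4\,u^2,\qquad\mathrm P(|\sigma|>ru)\le C_0\,e^{-\pi r}.$$

*Proof.* Take $u=1$, and first let $z\in\Lambda_J$. Then $\sigma=\sum_{j<J}d_j\omega^jW_j$, so $|\sigma|\le V$, and $\sigma=0$ if $z\in\Lambda_0$. Lemma 3 gives the tail bound and the finiteness of all moments.

The pair $(z_{j+1},d_j)$ is determined by the variables $W_l$ with $l>j$. By Lemma 2 and the binomial theorem, $\mathrm E[P(z_j)\mid z_{j+1}]=P(z_{j+1})$ for every polynomial $P$. Hence $\mathrm E[P(z_0)]=P(z)$. The terms of $\sigma$ are martingale differences, so
$$\mathrm E[|\sigma|^2]\le\sum_{j\ge0}2^{-j}\,\mathrm E[|W|^2]=2\,\mathrm E[|W|^2]<1.4.$$
For general $z$, the error is the almost sure limit of $\mathrm{LR}([z]_J)-[z]_J$. These variables are bounded by $V$, so the claims follow by dominated convergence. ∎

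Unlike SR, the scheme occasionally returns a grid point that is not adjacent to its input. The next result shows that this is unavoidable.

**Theorem 6.** *Every totally unbiased scheme on $\mathbb G$ satisfies $\mathrm E[e^{\pi|\sigma|/u}]=\infty$ at every $z\notin\mathbb G$. In particular, its error is unbounded, and the exponent $\pi$ in Theorem 5 cannot be increased.*

*Proof.* Multiplying input and output by $i$ if necessary, we may assume that $\operatorname{Re}z\notin\mathbb F$. If the expectation were finite, we could integrate the exponential series term by term and obtain $\mathrm E[e^{i\pi\sigma/u}]=1$. However, $e^{i\pi w/u}$ is real for every $w\in\mathbb G$. Thus $e^{i\pi\sigma/u}$ always lies on the line $e^{-i\pi\operatorname{Re}z/u}\,\mathbb R$, and so does its mean. This line does not contain $1$. ∎

### 2.3 The bias of a sequence of operations

A *program* is a finite sequence of operations, each of which applies a holomorphic function to the input and to earlier results. Examples of operations are $+,-,*,/,\exp,\log$, loading a constant, and multiplying by a constant. The program is *polynomial* if all its operations are polynomials.

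Fix an input $\mathbf x\in\mathbb G^n$. Let $g(\mathbf x)$ be the exact output, and let $N$ be the number of rounded operations. Denote by $F(\mathbf s)$, for $\mathbf s\in\mathbb C^N$, the output obtained by adding $s_j$ to the result of the $j$th rounded operation. Then $F(\mathbf 0)=g(\mathbf x)$, and the computed output is $\widetilde g=F(\boldsymbol\sigma)$, where $\boldsymbol\sigma$ collects the rounding errors.

**Proposition 7.** *Let $\boldsymbol\sigma$ collect the errors of $N$ successive calls of LR, whose inputs may depend on earlier outcomes. Then $\mathrm E[P(\boldsymbol\sigma)]=P(\mathbf 0)$ for every polynomial $P$ in $N$ complex variables. In particular, every polynomial program satisfies $\mathrm E[\widetilde g]=g(\mathbf x)$, for every $u$.*

*Proof.* We have $|\sigma_j|\le uV_j$ with independent copies $V_j$ of $V$, so every monomial is integrable. In a nonconstant monomial, let $\sigma_j$ be the last error that occurs. Conditioning on the first $j-1$ calls and applying Theorem 5 shows that the monomial has mean zero. For a polynomial program, $F$ is a polynomial. ∎

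There is no restriction on the reuse of intermediate results, in contrast with [3]. For real-valued $g$, the non-opposite sign property of [1] also holds in expectation at every point. This includes points where $|g(\mathbf x)|$ is too small for an $O(u^2)$ estimate to determine the sign.

**Example 1.** Let $u=\frac12$ and square the number $\frac12$ repeatedly. With SR, each squaring turns $\frac12$ into $0$ or $\frac12$ with equal probability, so the mean after $k$ squarings is $2^{-k-1}$. With LR, the mean is the exact value $2^{-2^k}$.

For other programs $F$ may have singularities, which an unbounded error can reach. The following estimate accounts for this.

**Lemma 8.** *Let $\boldsymbol\sigma$ be as in Proposition 7, and let $0<\delta<\rho$. Let $F$ be a holomorphic map with $\|F(\mathbf s)-F(\mathbf 0)\|\le M$ for $\|\mathbf s\|_1<\rho$. Let $Y$ be a random vector that equals $F(\boldsymbol\sigma)$ when $\|\boldsymbol\sigma\|_1\le\delta$ and always satisfies $\|Y-F(\mathbf 0)\|\le M$. Then, for $0<\alpha<\pi$,*
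$$\|\mathrm E[Y]-F(\mathbf 0)\|\le\frac{M\rho}{\rho-\delta}\;\Gamma_\alpha^N\,e^{-\alpha\delta/u}.$$

We call a run *safeguarded at level $R$* if it returns zero whenever an operation is undefined or the output has norm greater than $R$. After an undefined operation, the remaining errors are taken to be zero, as if the number $0$ had been rounded.

**Theorem 9.** *Suppose that all operations of a program are defined, and $\|F(\mathbf s)\|\le R$, whenever $\|\mathbf s\|_1<\rho$. If $u<\rho$, a run with LR safeguarded at level $R$ satisfies*
$$\|\mathrm E[\widetilde g]-g(\mathbf x)\|\le R\,(C\rho/u)^{N+1}\,e^{-\pi\rho/u},$$
*where $C$ is an absolute constant.*

*Proof.* The safeguard is inactive when $\|\boldsymbol\sigma\|_1<\rho$. Apply Lemma 8 with $M=2R$, $\delta=\rho-u$, and $\alpha=\pi-u/\rho$. Then $\rho/(\rho-\delta)=\rho/u$, $\Gamma_\alpha\le\pi C_0\rho/u$, and $\alpha\delta/u\ge\pi\rho/u-\pi-1$. ∎

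Suitable $\rho$ and $R$ exist whenever the exact computation is well defined. Theorem 9 therefore covers the computations for which [1] obtains a bias of order $u^2$.

No scheme on $\mathbb G$ improves the exponent $\pi\rho/u$ uniformly in $F$, even for $N=1$. Indeed, the function $F(s)=e^{-\pi\rho/u}e^{i\pi s/u}$ is bounded by $1$ for $|s|<\rho$. If the number being rounded is $u/2$, then $F(\sigma)$ has real part zero, as does the value returned by the safeguard. The bias is thus at least $F(0)=e^{-\pi\rho/u}$.

## 3 Gradient descent method with complex fixed-point arithmetic

We start GD at a real point and run the usual program for $T$ on complex numbers, without conjugation. Both the evaluation of the gradient and its multiplication by $t$ are rounded. Let $m$ be the number of rounded operations in one step, and let $T(\mathbf x;\mathbf s)$ be the output when their results are perturbed by $\mathbf s\in\mathbb C^m$. The computed iterates satisfy
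$$\widetilde{\mathbf x}^{(k+1)}=T(\widetilde{\mathbf x}^{(k)};\boldsymbol\sigma^{(k)}),\qquad\widetilde{\mathbf x}^{(0)}=\mathbf x^{(0)}.$$

### 3.1 General assumptions

> **Assumption 1.**
> 1. The function $f$ satisfies (1), and $0<t\le1/L$.
> 2. The exact iterates and their limit $\mathbf x^*$ lie in $\Omega$.
> 3. The map $T$ is evaluated by a fixed program. For every input in $\Omega$, each operation is holomorphic near its exact arguments.
> 4. The starting point is fixed, and $u$ is small enough that $\mathbf x^{(0)}\in\mathbb F^n$.

Condition 3 implies that $f$ is real analytic. It holds, for instance, for logistic regression. We impose no relation between the rounding errors and the size of the gradient. We fix $\chi>0$ such that the closed real balls of radius $\chi$ around the exact iterates and around $\mathbf x^*$ lie in $\Omega$. From now on, constants may depend on the data in Assumption 1 and on $\chi$.

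### 3.2 Stability under complex perturbations

Write $F_k(\mathbf s^{(0)},\dots,\mathbf s^{(k-1)}):=\mathbf y^{(k)}$, where $\mathbf y^{(0)}=\mathbf x^{(0)}$ and $\mathbf y^{(j+1)}=T(\mathbf y^{(j)};\mathbf s^{(j)})$. The PL inequality concerns real points only. Nevertheless, it provides a complex domain for $F_k$ whose radius does not shrink with $k$.

**Lemma 10.** *Under Assumption 1, there is $\rho>0$ such that the following statements hold for all $k$.*

*(i) On the set $\sum_j\|\mathbf s^{(j)}\|_1<\rho$, all operations are defined, their results are bounded independently of $k$, the map $F_k$ is holomorphic, and $\|F_k-\mathbf x^{(k)}\|\le\chi$.*

*(ii) If $\mathbf x^*$ is an isolated minimizer, the same holds on the set $\max_j\|\mathbf s^{(j)}\|_\infty<\rho$. On this set, $F_k$ is Lipschitz in each entry of $\mathbf s^{(j)}$ with constant $Cq^{k-j}$, for a fixed $q\in(0,1)$.*

## 4 Convergence analysis of GD with lemniscate rounding

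We distinguish three cases. In Case I the program for $T$ is polynomial. Case II assumes nothing beyond Assumption 1, so the minimizers may form a continuum. In Case III the minimizer $\mathbf x^*$ is isolated.

### 4.1 Case I

**Corollary 11.** *Under Assumption 1, let the program for $T$ be polynomial and let LR be used. Then $\mathrm E[\widetilde{\mathbf x}^{(k)}]=\mathbf x^{(k)}$ for all $k$, and*
$$\mathrm E[f(\widetilde{\mathbf x}^{(k)})]-f^*=f(\mathrm E[\widetilde{\mathbf x}^{(k)}])-f^*\le(1-t\mu)^k\,(f(\mathbf x^{(0)})-f^*).$$

*Proof.* The function $f$ is a polynomial, which we extend to $\mathbb C^n$. Apply Proposition 7 to $F_k$ and to $f\circ F_k$, and then use Theorem 1. ∎

This is the rate of exact arithmetic, with no remainder in $u$. The identity for the mean does not use (1). It therefore holds from any representable starting point for the Rosenbrock and Himmelblau functions tested in [1].

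Since $f(\widetilde{\mathbf x}^{(k)})$ is complex, the corollary does not say that a single run is accurate. It also gives no control of the variance as $k$ grows. In the next two cases the outputs are bounded, so their means can be estimated by averaging.

### 4.2 Case II

**Theorem 12.** *Under Assumption 1, fix $R\ge\chi+\sup_j\|\mathbf x^{(j)}\|$. Let $\widetilde{\mathbf x}^{(k)}$ be the output of $k$ steps with LR, safeguarded at level $R$. There are $C,c>0$ such that, for all sufficiently small $u$ and all $k\le c/u$,*
$$\|\mathrm E[\widetilde{\mathbf x}^{(k)}]-\mathbf x^{(k)}\|\le4R\,e^{-c/u}$$
*and*
$$f(\operatorname{Re}\mathrm E[\widetilde{\mathbf x}^{(k)}])-f^*\le(1-t\mu)^k\,(f(\mathbf x^{(0)})-f^*)+C\,e^{-c/u}.$$

*Proof.* By Lemma 10(i), we may apply Lemma 8 to $F_k$ with $N=mk$, $M=2R$, $\delta=\rho/2$, and $\alpha=2$. This bounds the bias by $4R\,\Gamma_2^{mk}e^{-\rho/u}$. Choose $c\le\rho/2$ such that $c\,m\log\Gamma_2\le\rho/2$. For $k\le c/u$, the bound is at most $4R\,e^{-\rho/(2u)}\le4R\,e^{-c/u}$.

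For small $u$, the point $\operatorname{Re}\mathrm E[\widetilde{\mathbf x}^{(k)}]$ is therefore within distance $\chi$ of $\mathbf x^{(k)}$. The gradient is bounded on these balls, uniformly in $k$, so the second claim follows from Theorem 1. ∎

At $k=\lfloor c/u\rfloor$, both terms of the last bound are exponentially small in $1/u$. The average of $S$ independent runs estimates $\mathrm E[\widetilde{\mathbf x}^{(k)}]$ with mean square error at most $R^2/S$.

### 4.3 Case III

For an isolated minimizer, one run suffices and it may be arbitrarily long. Given $\delta\ge u$, the *truncated scheme* $\mathrm{LR}_\delta$ returns $\mathrm{LR}(z)$ if $|\sigma|\le\delta$, and a nearest point of $\mathbb G$ otherwise. Its error $\widehat\sigma$ satisfies $|\widehat\sigma|\le\min\{\delta,|\sigma|\}$.

**Theorem 13.** *Under Assumption 1, suppose that $\mathbf x^*$ is an isolated minimizer. Use $\mathrm{LR}_\delta$ with $u\le\delta\le\rho/2$, where $\rho$ is given by Lemma 10. Then, for all $k\ge1$,*
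$$\|\mathrm E[\widetilde{\mathbf x}^{(k)}]-\mathbf x^{(k)}\|\le C\,e^{-3\delta/u},\qquad\mathrm E[\|\widetilde{\mathbf x}^{(k)}-\mathbf x^{(k)}\|^2]\le C\,u^2,\tag{6}$$
*and the average (3) satisfies*
$$\mathrm E[f(\operatorname{Re}\overline{\mathbf x}^{(k)})]-f^*\le\frac L2\,\mathrm E[\|\overline{\mathbf x}^{(k)}-\mathbf x^*\|^2]\le C\Big((1-t\mu)^k+\frac{u^2}k+e^{-6\delta/u}\Big).\tag{7}$$
*The constants do not depend on $\delta$.*

*Proof.* Number the scalar errors $\widehat\sigma_1,\dots,\widehat\sigma_N$ in the order in which they occur. Let $\Phi$ be holomorphic on $\|\mathbf s\|_\infty<\rho$ and Lipschitz in $s_j$ with constant $b_j$. Define
$$D_j(s):=\Phi(\widehat\sigma_1,\dots,\widehat\sigma_{j-1},s,0,\dots,0)-\Phi(\widehat\sigma_1,\dots,\widehat\sigma_{j-1},0,0,\dots,0),$$
so that $\Phi(\widehat{\boldsymbol\sigma})-\Phi(\mathbf 0)=\sum_jD_j(\widehat\sigma_j)$.

Let $\mathrm E_{j-1}$ denote expectation conditional on the first $j-1$ roundings. Under this conditioning, $D_j$ is a fixed holomorphic function with $\|D_j(s)\|\le b_j|s|$. Apply Lemma 8 with one rounding, radius $2\delta$, $M=2\delta b_j$, and $\alpha=3$. Together with Theorem 5, this gives
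$$\|\mathrm E_{j-1}[D_j(\widehat\sigma_j)]\|\le4\Gamma_3\,\delta\,b_j\,e^{-3\delta/u},\qquad\mathrm E_{j-1}[\|D_j(\widehat\sigma_j)\|^2]\le1.4\,u^2b_j^2.$$
Subtracting the conditional means, we obtain $\Phi(\widehat{\boldsymbol\sigma})-\Phi(\mathbf 0)=\boldsymbol\xi+\boldsymbol\zeta$, where $\boldsymbol\xi$ is a sum of martingale differences and
$$\mathrm E[\boldsymbol\xi]=\mathbf 0,\qquad\mathrm E[\|\boldsymbol\xi\|^2]\le1.4\,u^2\sum_jb_j^2,\qquad\|\boldsymbol\zeta\|\le4\Gamma_3\,\delta\,e^{-3\delta/u}\sum_jb_j.\tag{8}$$

For $\Phi=F_k$, Lemma 10(ii) bounds both sums in (8) by a constant. Since $\delta\le\rho/2$ and $\delta e^{-3\delta/u}\le u$, this proves (6).

For $\Phi=\frac1k\sum_{l=k+1}^{2k}F_l$, there are $2km$ variables, and Lemma 10(ii) gives $b_j\le C/k$. Hence $\sum_jb_j\le C$ and $\sum_jb_j^2\le C/k$. Moreover, $\|\Phi(\mathbf 0)-\mathbf x^*\|^2\le C(1-t\mu)^k$ by (2). This proves the second inequality in (7).

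Finally, the real parts of the computed iterates lie in $\Omega$ by Lemma 10, and so does their average by convexity. The first inequality in (7) follows from (1) and $\nabla f(\mathbf x^*)=\mathbf 0$. ∎

For fixed $\delta$, a systematic error of size $\eta$ thus requires only
$$\mathrm{QF}=\log_2\log(1/\eta)+O(1)$$
fractional bits. By Lemma 10, a fixed number of integer bits suffices for the results of all operations. As in [7], the sum in (3) is kept in a wider register, which is never fed back into the iteration.

## 5 Comparison with other rounding schemes

We finish by showing that the imaginary part is responsible for this gain, and that an exponentially small floor is inherent in unbiased rounding to $\mathbb G$. Both statements hold even when the gradient is evaluated exactly.

**Proposition 14.** *Let $n=1$, $0<t\le\frac23$, and $\widetilde x^{(k+1)}=\mathrm{fi}(\widetilde x^{(k)}-tf'(\widetilde x^{(k)}))$ with $\widetilde x^{(0)}\in\mathbb F$. Suppose that $\mathrm E[|\sigma|]$ is bounded and $|\mathrm E[\sigma]|\le\beta$, uniformly in the input.*

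*(i) If the scheme rounds to $\mathbb F$ and $f'(x)=x-\frac13+\frac12\big(\sqrt{1+(x-\frac13)^2}-1\big)$, then*
$$\liminf_{k\to\infty}|\mathrm E[\overline x^{(k)}]-x^*|\ge\frac{u^2}{40}-\frac\beta t.$$

*(ii) If the scheme rounds to $\mathbb G$ and $f'(x)=x-\frac13+\frac u{2\pi}e^{-\pi/u}\sin(\pi x/u)$, then*
$$\liminf_{k\to\infty}|\mathrm E[\operatorname{Re}\overline x^{(k)}]-x^*|\ge\frac u{11}\,e^{-\pi/u}-\frac\beta t.$$

*In both cases $\frac12\le f''\le\frac32$ on $\mathbb R$. In (ii), $|f''-1|\le\frac12$ on the whole strip $|\operatorname{Im}x|\le1$, for every $u$.*

*Proof.* The bounds on $f''$ follow by differentiation and $|\cos w|\le e^{|\operatorname{Im}w|}$.

(i) Here $x^*=\frac13$. The map $T$ is a contraction, so $\mathrm E[|\widetilde x^{(k)}|]$ is bounded. Summing the expected updates gives
$$\limsup_{k\to\infty}\frac1k\sum_{l=k+1}^{2k}\mathrm E[f'(\widetilde x^{(l)})]\le\frac\beta t.$$
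Every $x\in\mathbb F$ satisfies $|x-\frac13|\ge u/3$, and therefore $f'(x)\ge x-\frac13+u^2/40$. Substituting this inequality proves the claim.

(ii) On $\mathbb G$, the function $\sin(\pi x/u)$ has real part zero. Hence
$$\operatorname{Re}\widetilde x^{(k+1)}-\tfrac13=(1-t)\big(\operatorname{Re}\widetilde x^{(k)}-\tfrac13\big)+\operatorname{Re}\sigma^{(k)},$$
and $\limsup_k|\mathrm E[\operatorname{Re}\overline x^{(k)}]-\frac13|\le\beta/t$. Since $|\sin(\pi/(3u))|=\sqrt3/2$, we also have
$$|x^*-\tfrac13|\ge\tfrac23\,|f'(\tfrac13)|=\frac{u\,e^{-\pi/u}}{2\sqrt3\,\pi}\ge\frac u{11}\,e^{-\pi/u}.$$
The triangle inequality completes the proof. ∎

Theorem 13 applies to the function in (i). On this problem, an unbiased real scheme needs at least $\frac12\log_2(1/\eta)-O(1)$ fractional bits for a systematic error of size $\eta$, whereas truncated LR needs $\log_2\log(1/\eta)+O(1)$. Spending the storage of the imaginary part on twice as many real fractional bits would only improve $u^2$ to $u^4$.

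## 6 Conclusion

We have shown that the second-order bias of stochastic fixed-point arithmetic can be removed by rounding to the complex grid. Lemniscate rounding makes every polynomial computation unbiased, keeps the variance of one rounding of order $u^2$, and has the best possible tail exponent. For GD under the PL inequality, it preserves the linear rate of exact arithmetic in the mean, up to an error that is exponentially small in $1/u$.

The results concern systematic error, and we make no claim about running time. Complex operations cost more than real ones, and the sampling term in (7) falls below $u^4$ only after about $u^{-2}$ iterations. We have not tracked how the constants in Section 4 depend on the dimension. Operations that are not analytic, such as ReLU, lie outside the theory.

## Appendix A Proofs of lemmas

**Proof of Lemma 2.** Let $\mathrm{cn}(\cdot,\kappa)$ be the Jacobi elliptic function with modulus $\kappa$, quarter periods $K$ and $K'$, and nome $q=e^{-\pi K'/K}$. We use its Fourier series and Jacobi's imaginary transformation [18, Secs. 22.11 and 22.6(iv)]:
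$$\mathrm{cn}(z,\kappa)=\frac{2\pi}{K\kappa}\sum_{l\ge0}\frac{q^{l+1/2}}{1+q^{2l+1}}\cos\frac{(2l+1)\pi z}{2K}\quad(|\operatorname{Im}z|<K'),\qquad\mathrm{cn}(iz,\kappa)=\frac1{\mathrm{cn}(z,\sqrt{1-\kappa^2})}.$$
In the lemniscatic case $\kappa=1/\sqrt2$, we have $\sqrt{1-\kappa^2}=\kappa$, $K'=K$, and $q=e^{-\pi}$. The $l$th coefficient in the sum is then $1/(2\cosh(\pi(l+\frac12)))$. Comparing the values at $0$ gives
$$\varphi(\theta):=\mathrm E[e^{i\theta A}]=\mathrm{cn}(K\theta/\pi,\kappa),\qquad|\operatorname{Im}\theta|<\pi.$$
For $|\theta|<\pi$, it follows that
$$\mathrm E[e^{i\theta W}]=\mathrm E[e^{i\theta A}]\,\mathrm E[e^{-\theta B}]=\varphi(\theta)\,\varphi(i\theta)=1.$$
Since $|W|$ has an exponential moment, we may differentiate $p$ times at $\theta=0$. ∎

**Proof of Lemma 3.** From $\cosh(\pi h)\ge\frac12e^{\pi|h|}$ we get $\mathrm P(|A|>r)\le Ce^{-\pi r}$ for all real $r$. If $|B|\le|A|$, then $|W|\le|A|+\frac12|B|$. By symmetry and independence,
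$$\mathrm P(|W|>r)\le2\,\mathrm P\big(|A|>r-\tfrac12|B|\big)\le2C\,\mathrm E[e^{\pi|B|/2}]\,e^{-\pi r}=:C'e^{-\pi r}$$
for all real $r$. In particular, $D:=\mathrm E[e^{\pi|W|/\sqrt2}]$ is finite. For $V':=V-|W_0|$, Jensen's inequality gives
$$\mathrm E[e^{\pi V'}]=\prod_{j\ge1}\mathrm E\big[e^{\pi2^{-j/2}|W|}\big]\le\prod_{j\ge1}D^{\,2^{-(j-1)/2}}<\infty.$$
Conditioning on $V'$ yields $\mathrm P(V>r)\le C'\,\mathrm E[e^{\pi V'}]\,e^{-\pi r}$, which is the first claim. Finally,
$$\Gamma_\alpha=1+\alpha\int_0^\infty e^{\alpha r}\,\mathrm P(V>r)\,dr\le1+\frac{\alpha C_0}{\pi-\alpha}\le\frac{\pi C_0}{\pi-\alpha}.\qquad∎$$

**Proof of Lemma 4.** Run (5) from the points $[z]_J$ and $[z]_{J+1}$, which both lie in $\Lambda_{J+1}$, and mark the second run with primes. The rescaled differences $\Delta_j:=\omega^{-j}(z_j-z_j')$ belong to $\mathbb Z[i]$ and satisfy
$$\Delta_j=\omega\,\Delta_{j+1}+(d_j-d_j')\,W_j.$$
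Condition on the $W_l$ with $l>j$, which fixes $\Delta_{j+1}$, $d_j$, and $d_j'$. We claim that the conditional mean of $|\Delta_j|$ is at most $0.97\,|\Delta_{j+1}|$.

If $d_j=d_j'$, then $|\Delta_j|=|\Delta_{j+1}|/\sqrt2$. Otherwise $\Delta_{j+1}\ne0$, and by (4) the conditional mean of $|\Delta_j|^2$ is at most $\frac12|\Delta_{j+1}|^2+0.7$. There are two possibilities.

- If $|\Delta_{j+1}|^2\ge2$, this is at most $0.85\,|\Delta_{j+1}|^2$, and $\sqrt{0.85}<0.97$.
- If $|\Delta_{j+1}|=1$, then $\omega\Delta_{j+1}$ is one of the points $\pm\frac12\pm\frac i2$. By (4), $\Delta_j=0$ with probability greater than $0.22$. The Cauchy–Schwarz inequality bounds the conditional mean of $|\Delta_j|$ by $\sqrt{1.2\cdot0.78}<0.97$.

This proves the claim. The covering radius of $\Lambda_J$ is $|\omega|^{J+1}$, so $|\Delta_{J+1}|\le2$. Since $\Delta_0\in\mathbb Z[i]$, we conclude that $\mathrm P(\Delta_0\ne0)\le\mathrm E[|\Delta_0|]\le2\cdot0.97^{\,J+1}$. ∎

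**Proof of Lemma 8.** Expand $F-F(\mathbf 0)=\sum_{p\ge1}P_p$ in homogeneous polynomials of degree $p$. Cauchy's estimate on complex lines through the origin, together with homogeneity, gives
$$\|P_p(\mathbf s)\|\le M\,(\|\mathbf s\|_1/\rho)^p\qquad\text{for all }\mathbf s\in\mathbb C^N.$$
In particular, the series converges uniformly for $\|\mathbf s\|_1\le\delta$. Set $X:=\|\boldsymbol\sigma\|_1/\delta$ and $\lambda:=\alpha\delta/u$. Since $|\sigma_j|\le uV_j$ with independent $V_j$,
$$Q:=\mathrm E[e^{\lambda(X-1)}]\le\Gamma_\alpha^N\,e^{-\alpha\delta/u}.$$
We claim that, for every $p\ge1$,
$$\big\|\mathrm E[P_p(\boldsymbol\sigma)\,\mathbf 1_{X\le1}]\big\|\le M\,(\delta/\rho)^p\,Q.\tag{9}$$

If $p>\lambda$, this follows from $X^p\le e^{p(X-1)}\le e^{\lambda(X-1)}$ on $\{X\le1\}$. If $p\le\lambda$, the same two inequalities hold on $\{X>1\}$. In that case we use Proposition 7, which gives $\mathrm E[P_p(\boldsymbol\sigma)\mathbf 1_{X\le1}]=-\mathrm E[P_p(\boldsymbol\sigma)\mathbf 1_{X>1}]$. This proves (9).

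The event $\{X>1\}$ contributes at most $M\,\mathrm P(X>1)\le MQ$ to $\|\mathrm E[Y]-F(\mathbf 0)\|$. Adding the bounds (9), we obtain the total $MQ\sum_{p\ge0}(\delta/\rho)^p=MQ\rho/(\rho-\delta)$. ∎

**Proof of Lemma 10.** Translate $\mathbf x^*$ to the origin and extend $f$ holomorphically to a complex neighborhood of it. By the identity theorem, $T(\mathbf x;\mathbf 0)=\mathbf x-t\nabla f(\mathbf x)$ there. The Hessian $H=\nabla^2f(\mathbf 0)$ has its eigenvalues in $[0,L]$. Use orthogonal coordinates $\mathbf x=(\mathbf a,\mathbf b)$ along its kernel and its range, and let $H_+$ be its restriction to the range. Choose $\gamma\in(0,\frac12]$ with $\|I-tH_+\|\le1-2\gamma$.

*Step 1: the fixed points.* We first show that the minimizers near the origin form an analytic manifold tangent to $\ker H$. This is known [16, 17], and we include the short argument.

The implicit function theorem gives a holomorphic map $\psi$, real on real points, with $\nabla_{\mathbf b}f(\mathbf a,\psi(\mathbf a))=\mathbf 0$ and $\psi(\mathbf a)=O(\|\mathbf a\|^2)$. Set $h(\mathbf a):=f(\mathbf a,\psi(\mathbf a))-f^*$. Then $h=O(\|\mathbf a\|^3)$ and $\nabla h(\mathbf a)=\nabla_{\mathbf a}f(\mathbf a,\psi(\mathbf a))$. For real $\mathbf a$, (1) implies
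$$0\le2\mu\,h\le\|\nabla h\|^2.$$
Suppose that the Taylor series of $h$ has a lowest nonzero term, necessarily of degree $d\ge3$. Along a real ray on which this term does not vanish, $h$ has exact order $\|\mathbf a\|^d$, whereas $\|\nabla h\|^2=O(\|\mathbf a\|^{2d-2})$. This is impossible because $2d-2>d$. Hence $h\equiv0$, and $T$ fixes $(\mathbf a,\psi(\mathbf a))$ for all small complex $\mathbf a$.

*Step 2: proof of (i).* Pass to the holomorphic coordinates $(\mathbf a,\mathbf v)$, where $\mathbf v=\mathbf b-\psi(\mathbf a)$. In these coordinates, $T$ fixes every point $(\mathbf a,\mathbf 0)$, and its derivative at the origin is $\mathrm{diag}(I,I-tH_+)$. Integrate the derivative with respect to $\mathbf v$ from $(\mathbf a,\mathbf 0)$ to $(\mathbf a,\mathbf v)$. For small $r>0$, $\|\mathbf a\|+\|\mathbf v\|<r$, and small $\mathbf s$, the image $(\mathbf a',\mathbf v')$ under $T(\cdot;\mathbf s)$ then satisfies
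$$\|\mathbf v'\|\le(1-\gamma)\|\mathbf v\|+C\|\mathbf s\|_1,\qquad\|\mathbf a'-\mathbf a\|\le\gamma\|\mathbf v\|+C\|\mathbf s\|_1.$$
Thus one step increases $\|\mathbf a\|+\|\mathbf v\|$ by at most $2C\|\mathbf s\|_1$. We take $r$ so small that this neighborhood has diameter at most $\chi$ in the original coordinates, and that all operations are defined and bounded on it for small $\mathbf s$.

Choose $k_0$ such that $\mathbf x^{(k_0)}$ satisfies $\|\mathbf a\|+\|\mathbf v\|<r/4$. By continuity, for small $\rho$ the first $k_0$ perturbed steps are defined, have bounded results and derivatives, and stay within $\chi$ of the exact ones. They also end at a point with $\|\mathbf a\|+\|\mathbf v\|<r/2$. If in addition $2C\rho\le r/2$, neither the exact nor the perturbed orbit leaves the neighborhood afterwards. This proves (i).

*Step 3: proof of (ii).* If $\mathbf x^*$ is isolated, Step 1 shows that $\ker H=\{\mathbf 0\}$. For small $r$ and $\rho$, the Jacobian of $T(\cdot;\mathbf s)$ then has norm at most $q:=1-\gamma$ whenever $\|\mathbf x\|<r$ and $\|\mathbf s\|_\infty<\rho$. This ball is invariant if $Cm\rho\le\gamma r$. The first $k_0$ steps involve finitely many variables and are handled by continuity, as in Step 2. By the chain rule, the derivative of $F_k$ with respect to an entry of $\mathbf s^{(j)}$ has norm at most $Cq^{k-j}$. Since the set in (ii) is convex, the Lipschitz bound follows. ∎
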